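# Exact Convergence Rates for Broyden Acceleration of EM and MM Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Majorization-minimization (MM) algorithms, including EM, are stable but often slow. The Broyden accelerator BQN of Agarwal and Xu is known to converge locally when its initial matrix is close to the unknown inverse Jacobian. We replace this requirement by an explicit criterion, which also bounds the rate, allows non-isolated solutions, and needs only a square-Dini Jacobian. The resulting radius, rate and smoothness condition are sharp. Started from minus the identity and run in the metric of the surrogate, BQN accelerates every regular MM algorithm of rate $\tau\in(0,1)$, with worst-case rate exactly $\tau^2/\{1+(2+2\sqrt2)(1-\tau)\}$. At a nondegenerate solution it is superlinear from all nearby starts only if the Jacobian is a multiple of the identity. A safeguarded symmetric update, built from the same secant pairs, converges superlinearly with no closeness assumption on the initial point or matrix.

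## 1 Introduction

Many statistical estimators are computed by minimizing a sequence of simple surrogates in place of a difficult objective $f$. This is the majorization-minimization (MM) principle (Lange, 2016), of which the EM algorithm (Dempster et al., 1977) is an instance. It produces a map $F$ whose iterates never increase $f$, but their linear rate of convergence is often close to one.

Jamshidian and Jennrich (1997) divide the remedies into *hybrid* accelerators, which use derivatives of $f$, and *pure* accelerators, which work with $F$. The latter include SQUAREM (Varadhan and Roland, 2008) and the scheme of Zhou et al. (2011). Agarwal and Xu (2022) proposed a pure accelerator, BQN, that feeds a secant pair from two MM steps into Broyden's inverse update. Their main theorem gives local linear convergence when the initial matrix is sufficiently close to the inverse Jacobian at the solution. That matrix is unknown, so the theorem does not say whether BQN converges from a start available to the user, or whether it is then faster than MM.

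This paper answers both questions. Theorem 1 gives an explicit criterion and rate under weaker hypotheses. Theorem 2 finds the exact worst-case rate from the initial matrix $-I$, which corresponds to the plain MM step. Theorem 3 shows that the radius, rate and smoothness condition given by Theorem 1 cannot be improved, and determines when BQN is superlinear. Theorem 4 recovers superlinear convergence by a symmetry constraint on the update.

Section 2 recalls the method and earlier results. Section 3 states the theorems, Section 4 applies them, and Section 5 concludes. The proofs of the theorems are in the Appendix.

## 2 Background: MM and Broyden Acceleration

A surrogate satisfies $g(x\mid y)\ge f(x)$, with equality at $x=y$. The MM map is $F(y)=\operatorname{argmin}_x g(x\mid y)$, and its residual is $G(x)=F(x)-x$, for $x\in\mathbb R^p$. We write $x^*$ for a fixed point and $J=dG(x^*)$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm.

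Two evaluations of $F$ give the *MM pair* at $x_k$,
$$u_k=G(x_k),\qquad v_k=G(F(x_k))-G(x_k).$$
From a point $x_0$ and a matrix $H_{-1}$, BQN computes
$$H_k=H_{k-1}+(U_k-H_{k-1}V_k)(V_k^TV_k)^{-1}V_k^T,\qquad x_{k+1}=x_k-H_ku_k, \tag{1}$$
and stops if $u_k=0$. The columns of $U_k$ and $V_k$ are $u_j/\|v_j\|$ and $v_j/\|v_j\|$ for the $q_k$ most recent indices $j\le k$.

Several columns may be dependent, so we fix $q\ge1$ and $\sigma\in(0,1]$, and take the largest $q_k\le\min(q,k+1)$ with $V_k^TV_k\succeq\sigma^2I$. For $q=1$, the case Agarwal and Xu analyze, this imposes nothing. To run BQN *in the metric* $Q\succ0$ means to run it in the coordinates $Q^{1/2}x$. In (1), this replaces $V_k^T$ by $V_k^TQ$.

### 2.1 Existing Convergence Results

Agarwal and Xu assume that $J$ is nonsingular and that, near $x^*$,
$$\|dG(x)-J\|\le K\|x-x^*\|^d\qquad\text{for some } K,d>0. \tag{2}$$
Following Broyden et al. (1973), they show that any $r\in(0,1)$ bounds the linear rate once the initial point and matrix are close enough to $x^*$ and $J^{-1}$. They derive superlinear convergence from the further hypothesis $\|x_{k+1}-F(x_k)\|=o(\|x_k-x^*\|)$. This hypothesis and its conclusion together force $\|F(x_k)-x^*\|=o(\|x_k-x^*\|)$, which is impossible when $dF(x^*)$ is nonsingular.

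Explicit superlinear rates are known for Broyden's classical methods (Lin et al., 2021), their greedy and random versions (Ye et al., 2021), and several globalized methods (Jiang and Mokhtari, 2024; Kumada et al., 2027). An (2026) combines a difference-of-convex step with BFGS, and proves local superlinear convergence under a square-Dini condition. We adopt that condition. All these methods learn the Jacobian along their steps or along directions they select. BQN learns it only along the residual, so their results do not apply to it.

The closest linear rates concern Anderson acceleration (Both et al., 2019; Krzysik et al., 2023; Garner et al., 2023; Lerman and Zhang, 2026). If BQN with $q=1$ were reset to $-I$ before each update, it would be restarted Anderson acceleration of depth one. Bounds by low-degree polynomials, and the role of the inner product, are familiar from that work. The issue here is that BQN never resets, so its matrix depends on the whole trajectory.

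## 3 A sharp analysis of BQN

**Illustrative example.** Let $G(x)=Jx$ and $q=1$. Put $S_k=I-JH_k$, and let $W_k$ be the orthogonal projector onto $v_k^\perp$. Then (1) gives
$$S_k=S_{k-1}W_k,\qquad u_{k+1}=S_ku_k .$$
The update makes $S_k$ vanish on $v_k=Ju_k$, whereas progress depends on its action on $u_k$. Take $H_{-1}=-I$ and
$$F(x)=Mx,\qquad M=\begin{pmatrix}1/2&2\\0&3/4\end{pmatrix},\qquad u_0=\begin{pmatrix}3\\1\end{pmatrix}.$$
Then $W_0u_0=(1,2)^T$ and $u_1=\frac32u_0$. The matrix never changes again, so $u_k=(3/2)^ku_0$.

Yet $F$ is an MM map. Write $M=X\Lambda X^{-1}$ with $\Lambda$ diagonal, and set $Q=(XX^T)^{-1}$. Then $F$ arises from $f(x)=\frac12x^TQ(I-M)x$ and the quadratic surrogate with Hessian $Q$. Some condition on the initial matrix or the metric is therefore needed. In the metric $Q$, Theorem 2 gives a rate below $0.255$ for this map.

### 3.1 Convergence

**Assumption 1 (A1).** The map $G$ is $C^1$ near $x^*$, and $\operatorname{rank}J^2=\operatorname{rank}J>0$. It vanishes on a $C^1$ submanifold $Z\ni x^*$ of dimension $\dim\ker J$. For $x$ and $z\in Z$ near $x^*$,
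$$\|dG(x)-dG(z)\|\le\omega(\|x-z\|),$$
where $\omega$ is nondecreasing and satisfies the square-Dini condition $\int_0^1\omega(t)^2\,dt/t<\infty$.

The setting of Agarwal and Xu corresponds to $Z=\{x^*\}$ and $\omega(t)=Kt^d$. Let $P$ be the orthogonal projector onto the range of $J$, and define
$$\rho(H)=\min_{\alpha\in\mathbb R}\|(I-\alpha J)(I-JH)P\| . \tag{3}$$
To obtain the factor $I-\alpha J$, we control the matrix error in the semidefinite order.

**Lemma 1.** *If $\Pi$ is an orthogonal projector and $(Y-X)(I-\Pi)=0$, then $YY^T\preceq XX^T+\|Y\Pi\|^2I$.*

This holds because $YY^T=X(I-\Pi)X^T+Y\Pi Y^T$.

**Theorem 1.** *Let A1 hold, let $\rho(H)<r<1$, and let $\eta>0$. There are a norm $|\cdot|$ and constants $\epsilon,c>0$ with the following property. If $\|x_0-x^*\|<\epsilon$ and $\|H_{-1}-H\|<\epsilon$, then BQN is well defined, the matrices $H_k$ are bounded, and for all $k\ge0$,*
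$$|G(x_{k+1})|\le r\,|G(x_k)|,\qquad \|(I-JH_k)P\|\le\|(I-JH)P\|+\eta .$$
*The iterates converge to a fixed point $x_\infty$, and $\|x_k-x_\infty\|\le c\,r^k\|G(x_0)\|$.*

The choice $H=J^{-1}$ with small $\eta$ recovers the theorem of Agarwal and Xu. (Their analysis applies each update one step later than their algorithm does. With $\alpha=0$, our proof covers that indexing too.) The choice $H=-I$, $\alpha=-1$ gives $\rho(-I)\le\|dF(x^*)^2P\|$. So BQN converges locally from $-I$ whenever A1 holds and $\|dF(x^*)\|<1$.

For MM maps we can find the exact worst case.

**Assumption 2 (A2).** The point $x^*$ is an interior local minimizer of $f$, and $f$ and $g$ are $C^2$ near $x^*$ and $(x^*,x^*)$. With $Q(x)$ the Hessian of $g(\cdot\mid x)$ at $x$, the matrix $Q=Q(x^*)$ is positive definite.

Put $A=d^2f(x^*)$. Differentiating the identities $\nabla_1g(F(y)\mid y)=0$ and $\nabla_1g(y\mid y)=\nabla f(y)$ gives the standard formula $J=-Q^{-1}A$ (Lange, 2016). Since $0\preceq A\preceq Q$, the eigenvalues of $dF(x^*)$ lie in $[0,1]$. The *MM rate* $\tau$ is the largest one below $1$.

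When BQN converges locally from $H_{-1}=H$, we measure its rate by
$$\mathcal R(H)=\limsup_{x_0\to x^*}\ \limsup_{k\to\infty}\|G(x_k)\|^{1/k},$$
counting a terminating run as zero.

**Theorem 2.** *Let*
$$R(\tau)=\frac{\tau^2}{1+(2+2\sqrt2)(1-\tau)} .$$

*(a) Let A1 and A2 hold. In the metric $Q(x_0)$, or the metric $Q$, BQN converges locally from $-I$, and $\mathcal R(-I)\le R(\tau)$. In the Euclidean metric, $\rho(-I)\le(\operatorname{cond}Q)^{1/2}R(\tau)$.*

*(b) For all $\tau\in(0,1)$, $p\ge3$, $q\ge1$ and $\sigma\in(0,1]$, there is a strongly convex $C^\infty$ objective with an MM algorithm of rate $\tau$ such that $Q(x)\equiv I$ and $\mathcal R(-I)=R(\tau)$.*

One BQN step costs two MM steps, whose combined rate is $\tau^2$. The acceleration is thus strict for every $\tau\in(0,1)$. Additional secant conditions do not improve the worst case.

### 3.2 Sharpness and the failure of superlinear convergence

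For nonsingular $J$, let $\theta=\min_\alpha\|I-\alpha J\|\in[0,1]$. Since $\rho(H)\le\theta\|I-JH\|$, Theorem 1 applies throughout the ball $\|I-JH\|<1/\theta$.

**Theorem 3.** *Let $J$ be nonsingular and $q=1$.*

*(a) If $\theta=0$ and A1 holds, then BQN converges locally and Q-superlinearly from every initial matrix.*

*If $\theta>0$, then for each $\delta>0$ there is a matrix $H^\delta$ with $\|I-JH^\delta\|=\delta$ for which the following hold.*

*(b) Let $G$ be any $C^1$ map with $G(x^*)=0$ that satisfies (2). If $\theta\delta<1$, then*
$$\max_{\|I-JH\|\le\delta}\mathcal R(H)=\mathcal R(H^\delta)=\theta\delta .$$
*In that case $\|G(x_{k+1})\|\ge\frac12\theta\delta\|G(x_k)\|>0$ for all $k$, on an open set of pairs $(x_0,H_{-1})$ whose closure contains $(x^*,H^\delta)$. If $\theta\delta>1$, some runs from $H^\delta$ start arbitrarily close to $x^*$ and leave a fixed neighborhood of it.*

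*(c) Let $\theta\delta<1$. Let $\omega\ge0$ be nondecreasing, with $\omega(0+)=0$ and $\int_0^1\omega(t)^2\,dt/t=\infty$. There is a $C^1$ map with $G(x^*)=0$ and $\|dG(x)-J\|\le\omega(\|x-x^*\|)$ for which the conclusion of Theorem 1 fails at $H^\delta$. Specifically, no constants $c$ and $r<1$ give $\|G(x_k)\|\le c\,r^k\|G(x_0)\|$ for all $k$ and all $x_0$ near $x^*$.*

Since $H^\delta\to J^{-1}$ as $\delta\to0$, we obtain a characterization.

**Corollary 1.** *Let $G$ be $C^1$ and satisfy (2), with $J$ nonsingular. Then BQN with $q=1$ converges superlinearly from all starts in some neighborhood of $(x^*,J^{-1})$ if and only if $dF(x^*)$ is a multiple of the identity.*

In general, no choice of step lengths removes the obstruction. Let $G(x)=Jx$, where $J$ is diagonal with four distinct nonzero entries. The plane $\mathcal W=\operatorname{span}(e_1+e_2,\,e_3+e_4)$ meets $J\mathcal W$ only at zero. Let $I-JH_{-1}$ vanish on $J\mathcal W$ and act on $\mathcal W$ as $\delta$ times a quarter turn. Take $u_0\in\mathcal W$ and any steps $x_{k+1}=x_k-\gamma_kH_ku_k$. The matrix never changes, and
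$$\|u_{k+1}\|^2=\{(1-\gamma_k)^2+\gamma_k^2\delta^2\}\|u_k\|^2\ge\frac{\delta^2}{1+\delta^2}\|u_k\|^2 .$$

### 3.3 A symmetric variant with superlinear convergence

At a nondegenerate minimizer, $J^{-1}=-A^{-1}Q$ is a symmetric matrix times $Q$. We impose this form on the approximation. Suppose that $f$ and $F$ are continuous on an open set $D$, that $F(D)\subset D$, and that $Q(x)$ is defined on $D$. From any $x_0\in D$ and any symmetric $C_0$, repeat the following steps.

1. Set $s_k=-C_kQ(x_k)G(x_k)$. If it is longer than $\|G(x_k)\|^{1/2}$, shorten it to that length. Put $z_k=x_k+s_k$.
2. Compute the MM pair $(u,v)$ at $z_k$. With $y=Q(z_k)v$ and $b=u-C_ky$, set
$$C_{k+1}=C_k+\frac{by^T+yb^T}{y^Ty}-\frac{b^Ty}{(y^Ty)^2}\,yy^T . \tag{4}$$
If $z_k\notin D$ or $y=0$, keep $C_{k+1}=C_k$.
3. Accept $x_{k+1}=z_k$ if $z_k\in D$ and $f(z_k)\le\frac12\{f(x_k)+f(F(x_k))\}$. Otherwise set $x_{k+1}=F(x_k)$.

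Formula (4) is Greenstadt's (1970) least-change symmetric update subject to $C_{k+1}y=u$. An iteration costs two evaluations of $F$, or three if the trial point is rejected. It uses the surrogate Hessian, but no derivative of $f$.

**Theorem 4.** *The values $f(x_k)$ are nonincreasing, and every cluster point $\bar x\in D$ satisfies $f(F(\bar x))=f(\bar x)$.*

*Suppose that some cluster point $x^*\in D$ satisfies A1 and A2, with $J$ nonsingular and $\|Q(x)-Q\|\le\omega(\|x-x^*\|)$ near $x^*$. Then either the iteration reaches $x^*$, or only finitely many steps are shortened or rejected and*
$$\Gamma^2:=\sum_{k\ge0}\left(\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\right)^2<\infty .$$
*In particular, convergence is Q-superlinear, and $\|x_k-x^*\|\le(\Gamma/\sqrt k)^k\|x_0-x^*\|$ for $k\ge1$.*

Symmetry turns an MM pair into information about the transposed Jacobian along the residual. This mechanism underlies the adjoint Broyden method of Schlenkrich et al. (2010), which computes that information by differentiation. The order $k^{-k/2}$ matches the explicit bound for classical Broyden methods (Lin et al., 2021), and faster rates are known with other information. The point of Theorem 4 is that MM pairs suffice.

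## 4 Results for Particular Algorithms

**Landweber's method.** Let $f(x)=\frac12x^TAx+b^Tx$ and $F(x)=x-(Ax+b)/L$ with $L\ge\|A\|$. Here $A\ne0$ need only be positive semidefinite, with $b$ in its range. Since $Q=LI$, Theorem 2 applies to Euclidean BQN, with $\tau=1-\lambda_+/L$ and $\lambda_+$ the smallest positive eigenvalue of $A$. The iteration is homogeneous about any solution, so the bound holds from every $x_0$.

**Slow EM algorithms.** The table shows the worst-case speed-up per evaluation of $F$, namely $\log R(\tau)/\log\tau^2$.

| $\tau$ | Two MM steps | BQN | Speed-up |
|---|---|---|---|
| 0.5 | 0.250 | 0.073 | 1.89 |
| 0.9 | 0.810 | 0.546 | 2.87 |
| 0.99 | 0.980 | 0.935 | 3.35 |

The speed-up tends to $2+\sqrt2$ as $\tau\to1$. Individual runs can be much faster.

## 5 Conclusion

BQN needs neither an accurate initial Jacobian nor an isolated solution. In the metric of the surrogate it accelerates every regular MM algorithm, with exact worst-case rate $R(\tau)$. It is not superlinear in general, but a symmetric update of the same secant pairs is.

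Theorems 1–3 concern unit steps, as does the theorem of Agarwal and Xu. They do not cover the step-length rule and monotonicity check used in those authors' experiments, or their rescaled limited-memory variant. The criterion $\rho(H)<1$ is sharp over balls of initial matrices, but we do not claim that it is necessary for each individual matrix.

## 6 Appendix

Constants in $O(\cdot)$ do not depend on the iteration indices or on $\epsilon$.

### 6.1 Proof of Theorem 1

*Step 1: the fixed points.* For $z\in Z$ near $x^*$, the matrix $J_z=dG(z)$ annihilates the tangent space of $Z$ at $z$. Rank is lower semicontinuous, so this space equals $\ker J_z$, and $\operatorname{rank}J_z^2=\operatorname{rank}J_z=\operatorname{rank}J$.

Let $P_z$ be the orthogonal projector onto the range of $J_z$, and put $B_z=(J_zP_z+I-P_z)^{-1}P_z$. Both are continuous in $z$, and
$$J_zB_z=P_z=B_zJ_zP_z .$$
For $x$ near $x^*$, let $\pi(x)$ be a nearest point of $Z$. Then $x-\pi(x)\perp\ker J_{\pi(x)}$. The positive singular values of $J_z$ are bounded away from zero, so A1 gives
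$$\|x-\pi(x)\|=O(\|G(x)\|). \tag{5}$$

*Step 2: the norm.* Put $T=(I-JH)P$, and let $\alpha$ attain the minimum in (3). Choose $\beta\in(0,\eta/2)$ with
$$r_1^2:=\rho(H)^2+\beta^2\|I-\alpha J\|^2<r^2 .$$
Define $\Sigma=TT^T+\beta^2I$ and $|y|=\|\Sigma^{-1/2}y\|$. Since $\|(I-\alpha J)\Sigma(I-\alpha J)^T\|\le r_1^2$,
$$\|(I-\alpha J)y\|\le r_1|y|\qquad\text{for all } y. \tag{6}$$

*Step 3: the induction.* Let $h=\|H\|+2\|B_{x^*}\|+1$. Suppose that $x_0,\dots,x_k$ are defined, that $u_k\ne0$, and that $\|H_j\|\le h$ and $|u_{j+1}|\le r|u_j|$ for $0\le j<k$. Then $\|u_j\|=O(r^j\epsilon)$ for $j\le k$.

We analyze the whole history relative to the single point $z=\pi(x_k)$. Summing the steps and using (5) gives a constant $c_0$ with the following property. For $j\le k$, the ball of radius $c_0r^j\epsilon$ about $z$ contains $\pi(x_j)$ and every point within $h\|u_j\|$ of $x_j$. Also $\|z-x^*\|\le c_0\epsilon$.

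With $\omega_j=\omega(c_0r^j\epsilon)$, any $x,x'$ in the $j$th ball satisfy
$$\|G(x)-G(x')-J_z(x-x')\|\le\omega_j\|x-x'\| . \tag{7}$$
Moreover, as $\epsilon\to0$,
$$\Omega^2:=\sum_{j\ge0}\omega_j^2\le\frac1{\log(1/r)}\int_0^{c_0\epsilon/r}\frac{\omega(t)^2}{t}\,dt\longrightarrow0 .$$

Apply (7) to the pairs $(F(x_j),x_j)$ and $(x_j,\pi(x_j))$, and use (5). This gives
$$v_j=J_zu_j+O(\omega_j\|u_j\|),\qquad (I-P_z)u_j=O(\omega_j\|u_j\|). \tag{8}$$
Hence $B_zv_j=u_j+O(\omega_j\|u_j\|)$. For small $\epsilon$, the norms of $u_j$ and $v_j$ are therefore comparable. In particular $v_k\neq0$, so $H_k$ is defined. With $\xi_j^2=\sum_{i=j-q_j+1}^{j}\omega_i^2$, we obtain
$$\|U_j-B_zV_j\|+\|(I-P_z)V_j\|=O(\xi_j),\qquad \sum_{j\le k}\xi_j^2\le q\,\Omega^2 . \tag{9}$$

*Step 4: the matrices.* Put $E_j=H_j-B_z$. The difference $E_j-E_{j-1}$ vanishes on the orthogonal complement of the range of $V_j$. Also $E_jV_j=U_j-B_zV_j$ and $V_j^TV_j\succeq\sigma^2I$. Lemma 1 and (9) give
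$$\|E_j\|^2\le\|E_{-1}\|^2+O(\Omega^2)\qquad(j\le k).$$
Thus $\|H_k\|\le\|H_{-1}\|+2\|B_z\|+O(\Omega)\le h$ for small $\epsilon$.

Next put $T_j=(I-J_zH_j)P_z=-J_zE_jP_z$ and $\tilde V_j=P_zV_j$. By (1), $T_j-T_{j-1}$ vanishes on the orthogonal complement of the range of $\tilde V_j$. By (9), the singular values of $\tilde V_j$ are at least $\sigma/2$, and
$$T_j\tilde V_j=-J_zE_jV_j+J_zE_j(I-P_z)V_j=O(\xi_j).$$
As $\epsilon\to0$, we have $T_{-1}\to T$ uniformly in $k$. So for small $\epsilon$, Lemma 1 yields
$$T_kT_k^T\preceq T_{-1}T_{-1}^T+O(\Omega^2)I\preceq\Sigma .$$
Consequently $|T_ky|\le\|y\|$ for all $y$, and $\|T_k\|\le\|T\|+\beta$. Since $(J_z,P_z)\to(J,P)$ and $\|H_k\|\le h$, the stated bound on $(I-JH_k)P$ follows.

*Step 5: the next residual.* The point $x_{k+1}$ lies in the $k$th ball. By (7) and (8), $u_{k+1}=T_ku_k+O(\omega_k\|u_k\|)$. The newest secant equation gives $E_kv_k=u_k-B_zv_k$, so $T_kv_k=O(\omega_k\|u_k\|)$. Subtracting $\alpha T_kv_k$ and using (8),
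$$u_{k+1}=T_k(I-\alpha J_z)u_k+O(\omega_k\|u_k\|). \tag{10}$$
By (6) and $\|J_z-J\|\le\omega_0$, we get
$$|u_{k+1}|\le\{r_1+O(\omega_0)\}|u_k|\le r|u_k| .$$
No restriction on $\epsilon$ depended on $k$, so the induction is complete. Summing $\|x_{j+1}-x_j\|\le h\|u_j\|$ over $j\ge k$ proves the last assertion. ∎

*Nearby metrics.* One $\epsilon$ serves for all metrics $L^2$ with $L$ symmetric and close to $I$. To see this, take $x^*=0$. The iteration is then Euclidean BQN for $x\mapsto LG(L^{-1}x)$, started from $LH_{-1}L^{-1}$. These maps satisfy A1 with the common modulus $2\omega(2t)$, and satisfy (5) uniformly on a fixed neighborhood. Their matrices $J_z,P_z,B_z$ tend to $J,P,B_{x^*}$ as $(z,L)\to(0,I)$. Steps 2–5 use nothing else.

### 6.2 Proof of Theorem 2

The lower bounds rest on a stable form of the behavior in the illustrative example. Let $W(a)$ be the orthogonal projector onto $(Ja)^\perp$. Write $S_k=I-JH_k$ and $a_k=u_k/\|u_k\|$.

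**Lemma 2.** *Let $J$ be nonsingular, let (2) hold, and let $q=1$. Let $w$ be a unit vector and $S$ a matrix such that $S^\circ=SW(w)$ has rank one and $S^\circ w=\ell w$, where $0<\ell\ne1$. For each $\eta>0$ there is $\epsilon>0$ with the following property. If $\|S_{-1}-S\|<\epsilon$, $\|a_0-w\|<\epsilon$, and $x_0,\dots,x_k$ lie within $\epsilon$ of $x^*$, then*
$$\|a_{k+1}-w\|<\eta,\qquad\left|\frac{\|u_{k+1}\|}{\|u_k\|}-\ell\right|<\eta .$$
*If moreover $\ell<1$ and $x_0$ is close enough to $x^*$, these bounds hold for all $k$.*

*Proof.* We may assume $\eta<\frac12\min(1,\ell,|1-\ell|)$. The map
$$\Psi(X,a)=\frac{XW(a)a}{\|XW(a)a\|}$$
is smooth near $(S^\circ,w)$. The range of $S^\circ$ is spanned by $w$, so $\Psi(S^\circ,a)=w$ for all $a$ near $w$. We can therefore choose open balls $\mathcal N_1$ about $S^\circ$ and $\mathcal N_2$ about $w$, of radius less than $\eta$, with two properties on $\mathcal N_1\times\mathcal N_2$:

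- $\Psi$ is $\frac12$-Lipschitz in $a$;
- both $\|Xa\|$ and $\|XW(a)a\|$ are within $\eta/2$ of $\ell$.

Put $\mu_j=\|u_j\|^d$. Near $x^*$, the quantities $\|G(x)\|$ and $\|x-x^*\|$ are comparable. If $\|x_j-x^*\|<\epsilon$, then (2) gives $v_j=Ju_j+O(\mu_j\|u_j\|)$. Also $S_jv_j=v_j-Ju_j$, and $S_j=S_{j-1}$ on $v_j^\perp$. As long as $\|S_{j-1}\|\le\|S\|+1$, it follows that
$$S_j=S_{j-1}W(a_j)+O(\mu_j),\qquad u_{j+1}=\|u_j\|\{S_ja_j+O(\mu_j)\}. \tag{11}$$
With $\epsilon'=\epsilon+\epsilon^d$, this gives $S_0=S^\circ+O(\epsilon')$ and $a_1=w+O(\epsilon')$.

Suppose inductively that $S_0,\dots,S_{k-1}\in\mathcal N_1$ and $a_0,\dots,a_k\in\mathcal N_2$. By (11), the ratios $\|u_{j+1}\|/\|u_j\|$ for $j<k$ are within $\eta$ of $\ell$. The residuals thus decrease or increase geometrically, and in either case $\sum_{j\le k}\mu_j=O(\epsilon^d)$.

Since $W(a)$ is idempotent, (11) also gives $S_{j-1}=S_{j-1}W(a_{j-1})+O(\mu_{j-1})$ for $1\le j\le k$. Hence
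$$a_j=\Psi(S_{j-1},a_{j-1})+O(\mu_{j-1}),\qquad a_{j+1}=\Psi(S_{j-1},a_j)+O(\mu_j),$$
and so
$$\begin{aligned}\|a_{j+1}-a_j\|&\le\tfrac12\|a_j-a_{j-1}\|+O(\mu_{j-1}+\mu_j),\\ \|S_j-S_{j-1}\|&=O(\|a_j-a_{j-1}\|+\mu_{j-1}+\mu_j).\end{aligned}$$
Summing over $j$ gives $\|a_{k+1}-w\|+\|S_k-S^\circ\|=O(\epsilon')$, uniformly in $k$. For small $\epsilon$ this closes the induction, and (11) gives the bound on the ratio.

If $\ell<1$, the residual norms decrease. A sufficiently close start then keeps all iterates within $\epsilon$ of $x^*$. ∎

*Proof of Theorem 2(a).* Put
$$\lambda=(\sqrt2-1)\tau,\qquad \alpha=-\frac1{1-2\lambda},\qquad \zeta(s)=\frac{s(s-2\lambda)}{1-2\lambda}.$$
With $M=I+J$, we have $(I-\alpha J)(I+J)=\zeta(M)$. On $[0,\tau]$ the extreme values of $\zeta$ are
$$\zeta(\tau)=-\zeta(\lambda)=\frac{\lambda^2}{1-2\lambda}=R(\tau).$$
In the metric $Q$, the matrix $M$ is self-adjoint, and its eigenvalues on the range of $J$ lie in $[0,\tau]$. Thus $\rho(-I)\le R(\tau)$ in that metric, and Theorem 1 applies. Since $Q(x_0)\to Q$ as $x_0\to x^*$, the remark on nearby metrics covers $Q(x_0)$. Passing to the Euclidean norm costs at most a factor $(\operatorname{cond}Q)^{1/2}$. ∎

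*Proof of Theorem 2(b).* It suffices to treat $p=3$. For larger $p$, add to the objective $(1-\lambda)/2$ times the squared norm of the remaining coordinates, and start these at zero. Take $x^*=0$, $M=\operatorname{diag}(\tau,\lambda,\lambda)$ and $J=M-I$. Then $S_{-1}=M$.

*Step 1: a state with rate $R(\tau)$.* Choose a unit vector $w=(w_1,w_2,0)^T$ with
$$(1-\tau)(\tau-2\lambda)w_1^2=\lambda(1-\lambda)w_2^2 .$$
This is possible because $\tau>2\lambda$. It says that $(I-\alpha J)w\perp Jw$, so $W(w)w=(I-\alpha J)w$.

Let $S=\operatorname{diag}(\tau,-\lambda,0)$. Then $S^\circ=SW(w)$ annihilates $e_3$ and $Jw$, and
$$S^\circ w=(\zeta(\tau)w_1,\,-\zeta(\lambda)w_2,\,0)^T=R(\tau)w .$$
So $S^\circ$ has rank one, as Lemma 2 requires.

*Step 2: reaching $S$ by projections.* We use the classical fact that many nearby projections imitate a rotation (von Neumann, 1932). For a large integer $N$, let
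$$\nu_j=(0,\ \sin(\pi j/N),\ \cos(\pi j/N))^T\quad(0\le j\le N),\qquad \nu_{N+1}=\frac{J^{-1}w}{\|J^{-1}w\|}.$$
As $N\to\infty$,
$$M(I-\nu_0\nu_0^T)\cdots(I-\nu_N\nu_N^T)=\operatorname{diag}(\tau,\,-\lambda\cos^N(\pi/N),\,0)\longrightarrow S. \tag{12}$$

*Step 3: steering the iterates.* We prescribe values of $G$ so that $x_j=t_j\nu_j$ for $0\le j\le N+1$, where $t_0>0$ is arbitrary. Require $G(x_j)=Jx_j$. For $j\le N$ this gives $F(x_j)=\lambda x_j$, and there we require
$$G(\lambda x_j)=\lambda Jx_j+b_j,$$
with $b_j$ to be chosen. Then $u_j=-(1-\lambda)x_j$ and $v_j=-(1-\lambda)u_j+b_j$.

For large $N$ and small $b_j$, consecutive vectors $v_j$ are so nearly parallel that $q_j=1$. The secant equation $H_jv_j=u_j$ gives
$$x_{j+1}=-\frac{H_jb_j}{1-\lambda}. \tag{13}$$
Here $H_j$ depends smoothly on $b_j$ near zero. At $b_j=0$ we have $I-JH_j=S_{j-1}(I-\nu_j\nu_j^T)$. This has norm less than one if the earlier $b_i$ are small, so $H_j$ is invertible there.

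By the inverse function theorem, for every small $t_{j+1}>0$ there is $b_j$ for which (13) equals $t_{j+1}\nu_{j+1}$, and $b_j\to0$ as $t_{j+1}\to0$. We can thus choose $t_{j+1}<\lambda t_j/2$ successively, making each $b_j$ as small as we wish once $t_j$ is fixed. In particular, we arrange that $S_N$ is within $1/N$ of the product in (12).

*Step 4: one smooth objective.* Carry out Step 3 for each large $N$ in turn, starting each run at a smaller norm than the last prescribed point of the preceding run. Let $\chi$ be a smooth function supported in the ball of radius $1/2$ and equal to one near zero. To each $b_j$ attach the function
$$x\mapsto\chi\!\left(\frac{x-\lambda x_j}{\lambda t_j}\right)b_j^T(x-\lambda x_j).$$
Its gradient at $\lambda x_j$ is $b_j$. Its support lies in the shell $\lambda t_j/2\le\|x\|\le3\lambda t_j/2$. Since $3\lambda/2<1$, these shells are disjoint and contain none of the points $x_i$.

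Number the functions consecutively as $\psi_1,\psi_2,\dots$. Choose the vectors $b_j$ so small that
$$\|\psi_i\|_{C^{i+2}}\le2^{-i-1}\min(\lambda,1-\tau).$$
Then $\psi=\sum_i\psi_i$ is $C^\infty$, and all its derivatives vanish at zero. The objective $f(x)=-\frac12x^TJx-\psi(x)$ satisfies $\frac12(1-\tau)I\preceq d^2f\preceq I$. Hence
$$g(x\mid y)=f(y)+\nabla f(y)^T(x-y)+\tfrac12\|x-y\|^2$$
is a surrogate with $Q(x)\equiv I$. Its residual $G(x)=Jx+\nabla\psi(x)$ takes all the prescribed values.

*Step 5: the rate.* Consider run $N$ for this fixed map, and let $N\to\infty$. We have $S_N\to S$, $x_{N+1}\to0$ and $a_{N+1}=w$.

Because $v_{N-1}$ and $v_N$ are nearly parallel, $q_{N+1}\le2$. The directions of $v_{N+1}$ and $v_N$ tend to those of the orthogonal vectors $Jw$ and $-e_3$. Since $Se_3=0$, either value of $q_{N+1}$ gives $S_{N+1}\to S^\circ$. Therefore $a_{N+2}\to w$.

Fix a small $\eta>0$. For large $N$, Lemma 2 applies from $x_{N+2}$ onward, with $S^\circ$ in place of $S$. It keeps all later $v_k$ nearly parallel to $Jw$. So $q_k=1$, and the actual run is the one the lemma describes. All its later residual ratios exceed $R(\tau)-\eta$. The starting points tend to zero, so $\mathcal R(-I)\ge R(\tau)$. Part (a) gives equality. ∎

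### 6.3 Proof of Theorem 3

*(a)* Here $I-\alpha J=0$ for some $\alpha$, so $\rho(H)=0$ for every $H$. Theorem 1 applies, and (10) gives $\|u_{k+1}\|=O(\omega_k\|u_k\|)$ with $\omega_k\to0$.

*(b)* Let $Y=I-\alpha J$ have norm $\theta>0$. There is a unit vector $w$ with $\|Yw\|=\theta$ and $Yw\perp Jw$. This is a known max-min property (Greenbaum and Gurvits, 1994), and we recall the argument.

The unit vectors with $\|Yw\|=\theta$ form the sphere of a subspace. If the quadratic form $(Yw)^TJw$ had no zero on that sphere, it would have a constant sign $s$ there and be bounded away from zero nearby. On the remaining unit vectors, $\|Yw\|$ is bounded by a number less than $\theta$. Then $\|Y-stJ\|<\theta$ for small $t>0$, contradicting the definition of $\theta$.

Put $n=Yw/\theta$. Then $\|n\|=1$, $n\perp Jw$ and $n^Tw=\theta$. Define
$$S=\delta wn^T,\qquad H^\delta=J^{-1}(I-S).$$
We have $SW(w)=S$ and $Sw=\theta\delta w$, so Lemma 2 applies with $\ell=\theta\delta$. Its conditions on $(x_0,H_{-1})$ are open, and they hold at $(x^*+tJ^{-1}w,\,H^\delta)$ for small $t>0$.

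If $\theta\delta<1$, this gives the open set and $\mathcal R(H^\delta)\ge\theta\delta$. Theorem 1 gives the upper bound on the whole ball. If $\theta\delta>1$, the residuals grow geometrically until the iterates leave the ball in Lemma 2.

*(c)* Take $x^*=0$, $\ell_0=\theta\delta$ and $\ell\in(\ell_0,1)$. We first construct one run, at an arbitrarily small scale $t_0$, whose rate drifts from $\ell_0$ up to $\ell$. Constants may depend on $J$, $\delta$ and $\ell$ only.

Let $m=Jw/\|Jw\|$. Choose angles $\phi_k\in[0,1]$ that vanish for even $k$ and for all large $k$. Put $\varphi_k=\max_{j\ge k}\phi_j$ and $\delta_0=\delta$, and define
$$n_k=n\cos\phi_k-m\sin\phi_k,\qquad m_k=m\cos\phi_k+n\sin\phi_k,$$
$$\delta_{k+1}=\frac{\delta_k}{\cos(\phi_{k+1}-\phi_k)},\qquad t_{k+1}=\theta\delta_{k+1}t_k .$$
We will arrange that $\theta\delta_k\le\ell$ for all $k$. Set
$$H_{k-1}=J^{-1}(I-\delta_kwn_k^T),\qquad v_k=t_k\|Jw\|\,m_k,\qquad u_k=H_kv_k,\qquad x_k=\sum_{j\ge k}H_ju_j .$$

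Then $H_{-1}=H^\delta$. The vector $\delta_{k+1}n_{k+1}-\delta_kn_k$ is parallel to $m_k$, so $H_k-H_{k-1}$ vanishes on $v_k^\perp$. These sequences therefore satisfy (1). They form a BQN run for any map with
$$G(x_k)=u_k,\qquad G(x_k+u_k)=u_k+v_k . \tag{14}$$

Direct computation gives, each with error $O(t_k\varphi_k)$,
$$v_k\approx t_kJw,\qquad u_k\approx t_kw,\qquad JH_ku_k\approx(t_k-t_{k+1})w,\qquad Jx_k\approx t_kw .$$
So the values in (14) differ from those of $x\mapsto Jx$ by $O(t_k\varphi_k)$.

The vectors $w$ and $Jw$ are independent, since $n^Tw\ne0=n^TJw$. Hence so are $J^{-1}w$ and $J^{-1}w+w$. Also $\ell_0\le t_{k+1}/t_k\le\ell$. There is thus a constant $c_1\in(0,1)$ such that, if $\varphi_0\le c_1$, the balls of radius $c_1t_k$ about $x_k$ and $x_k+u_k$ are pairwise disjoint over all $k$. We may also require that the two balls of index $k$ lie in $c_1t_k\le\|x\|\le t_k/c_1$.

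Adding to $Jx$ one smooth bump in each ball achieves (14), with $\|dG-J\|\le c_2\varphi_k$ on the balls of index $k$. The bound $\|dG(x)-J\|\le\omega(\|x\|)$ then holds provided that
$$\phi_k\le\min\{c_1,\ \omega(c_1t_0\ell_0^k)/c_2\}\qquad\text{for all } k,$$
because the right side is nonincreasing in $k$.

Since the integral diverges, the squares of these upper bounds have infinite sum over odd $k$. Each odd index multiplies the sequence $\delta_k$ by $\cos^{-2}\phi_k\ge1+\phi_k^2$. We can therefore choose finitely many nonzero admissible angles so that $\theta\delta_k=\ell$ for all large $k$. Then $\|u_k\|^{1/k}\to\ell$.

Now do this with $\ell=1-1/i$ for each large $i$. Truncate the $i$th run at an index $k\ge i$ with $\|u_k\|\ge(1-2/i)^k\|u_0\|$, and keep only its bumps of index at most $k$. Start the next run at so small a scale that its balls avoid all those already used, and let the scales tend to zero.

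The resulting map satisfies the derivative bound, and it is $C^1$ at zero because $\omega(0+)=0$. For any $c$ and $r<1$, the $i$th run violates $\|u_k\|\le c\,r^k\|u_0\|$ once $i$ is large. ∎

### 6.4 Proof of Theorem 4

*Step 1: descent and convergence.* Either outcome of the acceptance test gives
$$f(x_k)-f(x_{k+1})\ge\tfrac12\{f(x_k)-f(F(x_k))\}\ge0 . \tag{15}$$
If there is a cluster point in $D$, the values $f(x_k)$ converge. The first assertion follows by continuity.

Put $\Delta(x)=f(x)-f(x^*)$. Here $A=-QJ$ is positive definite, and $dF(x^*)$ is self-adjoint in the metric $A$ with eigenvalues in $[0,\tau]$. So on a small ball about $x^*$, $\Delta(x)$ is comparable to $\|x-x^*\|^2$, and $0\le\Delta(F(x))\le\gamma\Delta(x)$ for some $\gamma<1$.

Every step has length at most $\max(\|G(x_k)\|,\|G(x_k)\|^{1/2})$. If $x_k$ is in the ball and $\Delta(x_k)$ is small enough, then $x_{k+1}$ is in the ball too. By (15), $\Delta(x_{k+1})\le\frac12(1+\gamma)\Delta(x_k)$. Since $x^*$ is a cluster point, this situation occurs, and it then persists.

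Thus $x_k$, $z_k$ and $F(z_k)$ eventually lie within $c\,r^k$ of $x^*$, for some $c$ and some $r<1$. By A1, the numbers $\omega_k=\omega(c\,r^k)$ are square-summable.

From now on, let $k$ be large and suppose that the iteration never reaches $x^*$. Then $z_k\ne x^*$, since such a trial point would be accepted.

*Step 2: the potential.* We use the Frobenius-norm argument of Broyden et al. (1973). Let $u$ and $y$ be the vectors used in (4) at iteration $k$. Then
$$y=-Au+O(\omega_k\|u\|),$$
so $y\ne0$. Put $E_k=C_k+A^{-1}$, $\hat y_k=y/\|y\|$ and $W=I-\hat y_k\hat y_k^T$. The update gives
$$WE_{k+1}W=WE_kW,\qquad E_{k+1}\hat y_k=\frac{u+A^{-1}y}{\|y\|}=O(\omega_k).$$
Every symmetric matrix $E$ satisfies
$$\|E\|_F^2=\|WEW\|_F^2+2\|E\hat y_k\|^2-(\hat y_k^TE\hat y_k)^2 .$$
Applying this to $E_k$ and $E_{k+1}$ yields
$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_k\hat y_k\|^2+O(\omega_k^2).$$
Hence the $C_k$ are bounded and $\sum_k\|E_k\hat y_k\|^2<\infty$. Since $G(x_k)\to0$, only finitely many steps are shortened.

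*Step 3: the use of symmetry.* We have $Q(I-JC_kQ)=AE_kQ$. For an unshortened step, the residual $u=G(z_k)$ therefore satisfies
$$Qu=AE_kQ\,G(x_k)+O(\omega_k\|G(x_k)\|).$$
Multiply by $u^T$, and use the symmetry of $A$ and $E_k$:
$$u^TQu=-(E_ky)^TQ\,G(x_k)+O(\omega_k\|u\|\,\|G(x_k)\|).$$
Since $Q\succ0$ and $\|y\|=O(\|u\|)$, it follows that
$$\frac{\|G(z_k)\|}{\|G(x_k)\|}=O(\|E_k\hat y_k\|+\omega_k).$$
The right side is square-summable, and hence so are the ratios $\|z_k-x^*\|/\|x_k-x^*\|$.

In particular $\Delta(z_k)=o(\Delta(x_k))$. As $\Delta(F(x_k))\ge0$, all late trial points are accepted, and $\Gamma<\infty$. The final bound is the arithmetic–geometric mean inequality applied to the first $k$ squared ratios. ∎
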